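# Matching the regularized leader in input-sparsity time

Claude

*Autonomous unpublished manuscript*

**Abstract** Online ridge regression has logarithmic regret, but each trial takes time quadratic in the dimension. Updating a single dual variable takes only the time needed to read the example, but gives square-root regret. We show that randomization largely removes this trade-off. On any sequence fixed in advance, our algorithm attains with high probability the log-determinant regret bound of the Vovk–Azoury–Warmuth forecaster, up to a factor $1+\varepsilon$. Its total running time is $\tilde O(N+\Gamma^\omega)$, where $N$ is the size of the input, $\Gamma$ bounds the log-determinant, and $\omega$ is the exponent of matrix multiplication. In dimension $n$ this is $\tilde O(N+n^\omega)$, the cost of one offline least-squares fit. For instances and competitors of bounded norm we obtain regret $O(n\log m)$ over $m$ trials in amortized time $\tilde O(n)$ per trial, for every $m$. The results extend to smooth, strongly convex losses of the prediction. We also prove that randomization is necessary: a deterministic learner with the same guarantee needs nearly $\sqrt m$ inner products per trial, while ours needs polylogarithmically many.

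**Keywords** Online learning · Regret bounds · Duality · Subspace embeddings

## 1 Introduction

Online prediction with linear functions is among the oldest problems of learning theory. The learner is shown a vector, commits to a real number, and then suffers a loss. It is judged by its regret, the amount by which its total loss exceeds that of a fixed linear predictor. Two families of algorithms dominate the subject. First-order algorithms add a multiple of the current instance to a weight vector. They run in time proportional to the size of the input, and their regret after $m$ trials is of order $\sqrt m$ (Kivinen and Warmuth 1997). Second-order algorithms maintain a covariance matrix. For curved losses in dimension $n$ their regret is of order $n\log m$, but they spend time $n^2$ on each trial (Vovk 2001; Azoury and Warmuth 2001; Hazan et al. 2007).

Shalev-Shwartz and Singer (2007) described online learning as ascent in the dual of a regularized loss minimization problem, with one dual variable per example. At one extreme the learner changes only the newest variable. At the other it optimizes all of them, which is Follow-the-Regularized-Leader (FoReL). They proposed intermediate schemes that revisit several past examples per trial, and proved for the hinge loss that these inherit the bound of the single-variable update. For the squared loss, the two extremes are the two families above, and their guarantees are far apart. This raises the question of how much work a learner must do to obtain the guarantee of FoReL.

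We show that very little is needed. Let $N$ be the number of trials plus the number of nonzero entries of the instances $x_1,\dots,x_m$, and let $\Gamma(\lambda)=\log\det(I+\lambda^{-1}\sum_t x_tx_t^\top)$. For the squared loss, our algorithm has regret at most
$$\lambda\|u\|^2+(1+\varepsilon)\Gamma(\lambda)+\varepsilon$$
against every $u$, with high probability. Given an upper bound $G$ on $\Gamma(\lambda)$, it runs in total time $\tilde O(N+G^\omega)$. No relation between the number of trials and the dimension is assumed, and there is no statistical assumption on the data. Each example is revisited only polylogarithmically many times.

The algorithm makes no attempt to track the regularized leader. It rests on a comparison of dual objectives. If the learner is confined to a random subspace and its regularization is weakened slightly, then the optimal value of its problem *does not increase*. The subspace only has to be somewhat larger than the effective dimension of the examples that arrive while it is in use. We apply this fact recursively. Large subspaces are refitted rarely, small ones often, and predictions are made in a subspace of polylogarithmic dimension.

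Section 2 fixes the setting and Sect. 3 develops the comparison of duals. The algorithm and its guarantees appear in Sect. 4. Section 5 proves the lower bound for deterministic learners. Section 6 relates the results to earlier work, and Sect. 7 discusses their limits.

## 2 Problem setting

Vector norms are Euclidean, $\|v\|_A^2=v^\top Av$, and logarithms are natural. An *interval* is a set of consecutive trials.

On trial $t=1,\dots,m$ the learner receives $x_t\in\mathbb R^n$ as a list of its nonzero entries, and predicts $\hat y_t\in\mathbb R$. It then receives a target $y_t\in[-1,1]$ and a differentiable loss $\ell_t:\mathbb R\to[0,\infty)$ with $\ell_t(y_t)=0$. We assume that, for a known $\beta\ge1$ and all $z,z'$,
$$(z'-z)^2\le \ell_t(z')-\ell_t(z)-\ell_t'(z)(z'-z)\le\beta(z'-z)^2. \tag{1}$$
It follows that $(z-y_t)^2\le\ell_t(z)\le\beta(z-y_t)^2$ and $|\ell_t'(z)|\le2\beta|z-y_t|$. The main example is the squared loss $\ell_t(z)=(z-y_t)^2$, for which $\beta=1$. We put $B=1$ for the squared loss and $B=4\beta^2$ otherwise.

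The number $m$ is known. The sequence is arbitrary, but it is fixed before the learner draws its random bits. The regret against $u\in\mathbb R^n$ is
$$\mathrm{Reg}(u)=\sum_{t=1}^m\ell_t(\hat y_t)-\sum_{t=1}^m\ell_t(\langle u,x_t\rangle).$$
For the squared loss, the forecaster of Vovk (2001) and Azoury and Warmuth (2001), a variant of FoReL, guarantees $\mathrm{Reg}(u)\le\lambda\|u\|^2+\Gamma(\lambda)$. For competitors of norm at most $U$, the best choice of $\lambda$ gives the bound
$$R_U=\inf_{\lambda>0}\ \big(\lambda U^2+\Gamma(\lambda)\big). \tag{2}$$
These are the bounds we wish to match.

Time is the number of arithmetic operations on real numbers, counting a square root, a random index or an evaluation of $\ell_t'$ as one operation. We fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in time $O(k^\omega)$. One may take $\omega=2.38$ (Coppersmith and Winograd 1990). Positive definite matrices can be inverted and factored in the same time by block elimination (Bunch and Hopcroft 1974). The notation $\tilde O$ hides a fixed polynomial in $\beta$, $1/\varepsilon$ and $\log(N/\delta)$, where $\varepsilon\in(0,1]$ is an accuracy and $\delta\in(0,1/2)$ is a failure probability.

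## 3 A primal-dual view of random subspaces

A *frame* is a pair $(w,Z)$ with $w\in\mathbb R^n$ and $Z\in\mathbb R^{n\times k}$. It represents the predictors $w+Zc$, where $c\in\mathbb R^k$ is charged the complexity $\|c\|^2$. Its primal value on an interval $J$ is
$$\mathcal P(w,Z;J)=\min_c\Big(\|c\|^2+\sum_{t\in J}\ell_t(\langle w+Zc,x_t\rangle)\Big).$$
The frame $(0,\lambda^{-1/2}I)$ gives the problem solved by FoReL.

The *feature matrix* $\Phi$ of the frame on $J$ has rows $\phi_t=Z^\top x_t$, for $t\in J$. The dual objective is
$$\mathcal D(\alpha)=\sum_{t\in J}f_t(\alpha_t)-\|\Phi^\top\alpha\|^2,\qquad f_t(a)=\min_z\big(\ell_t(\langle w,x_t\rangle+z)+2az\big). \tag{3}$$
Only the last term of $\mathcal D$ depends on $Z$. Appendix 1 shows that there is an $\alpha^\star$ with $\mathcal D(\alpha^\star)=\mathcal P(w,Z;J)$ and
$$\mathcal D(\alpha)\le\mathcal P(w,Z;J)-\beta^{-1}\|\alpha-\alpha^\star\|^2\quad\text{for all }\alpha. \tag{4}$$

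The *uncertainty* of the frame about an instance $x$ after the trials in $J$ is
$$h(Z;J,x)=x^\top Z(I+\Phi^\top\Phi)^{-1}Z^\top x=\min_\alpha\big(\|Z^\top x+\Phi^\top\alpha\|^2+\|\alpha\|^2\big). \tag{5}$$
The *effective dimension* of $\Phi$ is $d(\Phi)=\operatorname{tr}\big(\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\big)$.

Let $\tau(h)=h/(1+h)$. This function is increasing, and $\tau(\theta h)\le\theta\tau(h)$ for $\theta\ge1$. If $J$ starts at trial $a$ and $h_t=h(Z;[a,t),x_t)$, then
$$d(\Phi)\le\sum_{t\in J}\tau(h_t)\le\sum_{t\in J}\log(1+h_t)=\log\det(I+\Phi^\top\Phi). \tag{6}$$
The first inequality holds because $\tau(h_t)=\phi_t^\top(I+\sum_{a\le s\le t}\phi_s\phi_s^\top)^{-1}\phi_t$. The equality is the matrix determinant lemma.

In a frame with few columns we can afford to run online ridge regression. We call the following version of it the *base learner*. Starting at trial $a$, it computes on each trial $t$
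$$c_t=\operatorname*{argmin}_c\Big(\|c\|^2+\sum_{a\le s<t}(\langle w+Zc,x_s\rangle-\tilde y_s)^2\Big),$$
along with $p_t=\langle w+Zc_t,x_t\rangle$ and $\hat h_t=h(Z;[a,t),x_t)$. For the squared loss it predicts $\hat y_t=p_t/(1+\hat h_t)$. For other losses it predicts the point of $[-1,1]$ nearest to $p_t$. It then sets $\tilde y_t=\hat y_t-\ell_t'(\hat y_t)/2$. Its analysis is standard.

**Lemma 1** *If the base learner is run on an interval $J$ in the frame $(w,Z)$, then*
$$\sum_{t\in J}\ell_t(\hat y_t)\le\mathcal P(w,Z;J)+B\sum_{t\in J}\tau(\hat h_t).$$

*Proof* By (1), $\ell_t(z)\ge\ell_t(\hat y_t)-(\hat y_t-\tilde y_t)^2+(z-\tilde y_t)^2$ for all $z$. Adding trial $t$ raises the minimum that defines $c_t$ by exactly $(p_t-\tilde y_t)^2/(1+\hat h_t)$. Therefore
$$\sum_{t\in J}\ell_t(\hat y_t)-\mathcal P(w,Z;J)\le\sum_{t\in J}\Big((\hat y_t-\tilde y_t)^2-\frac{(p_t-\tilde y_t)^2}{1+\hat h_t}\Big).$$
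For the squared loss $\tilde y_t=y_t$, and the summand equals $y_t^2\tau(\hat h_t)-\hat h_t\hat y_t^2\le\tau(\hat h_t)$.

For other losses we have $|\hat y_t-\tilde y_t|\le|p_t-\tilde y_t|$. Indeed, if $p_t>1$ then $\ell_t'(\hat y_t)\ge0$, so $\tilde y_t\le\hat y_t\le p_t$, and the case $p_t<-1$ is symmetric. The summand is thus at most $\tau(\hat h_t)(\hat y_t-\tilde y_t)^2\le4\beta^2\tau(\hat h_t)$. □

To reduce the number of columns of a frame we use the following theorem of Nelson and Nguyên (2013).

**Fact 1** *For all integers $r,d\ge1$ and all $\xi,\delta_0\in(0,1)$ there is a random matrix $S$ with $r$ independent rows, at most $\kappa d$ columns and at most $\kappa$ nonzero entries per row, where $\kappa$ is polynomial in $\xi^{-1}\log(2d/\delta_0)$, with the following property. For each fixed subspace of $\mathbb R^r$ of dimension at most $d$, with probability at least $1-\delta_0$ every $p$ in the subspace satisfies $\big|\|S^\top p\|^2-\|p\|^2\big|\le\xi\|p\|^2$.*

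We call $S$ a $(d,\xi,\delta_0)$-*embedding*. Each row consists of scaled random signs in random positions.

Our feature matrices may have large rank, so we ask for a weaker property. Say that $S$ *preserves* the pair $(\Phi,q)$ if for every $\alpha$ the vector $p=q+\Phi^\top\alpha$ satisfies
$$\big|\|S^\top p\|^2-\|p\|^2\big|\le\xi\big(\|p\|^2+\|\alpha\|^2\big). \tag{7}$$

**Lemma 2** *Fix an integer $D$, a vector $q$, and a matrix $\Phi$ with at most $m$ rows and $d(\Phi)\le D-1$. Then a $(2D,\xi/2,\delta_0)$-embedding preserves $(\Phi,q)$ with probability at least $1-(m+1)^2\delta_0$.*

The proof is in Appendix 2.

Embeddings are usually applied to approximate an optimal value within a factor $1+\xi$. Here the optimal value can be of order $m$, so such an error would make the regret linear. The next lemma shows that the error can be avoided altogether. We center (7) at the dual optimum, where the curvature of the dual objective absorbs it.

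**Lemma 3** *Let $\xi\le1/(12\beta)$. Let $\Phi$ and $\alpha^\star$ be the feature matrix and the dual optimum of $(w,Z)$ on $J$, and put $Y=(1-\xi)^{-1/2}ZS$.*

(i) *If $S$ preserves $(\Phi,\Phi^\top\alpha^\star)$, then $\mathcal P(w,Y;J)\le\mathcal P(w,Z;J)$.*

(ii) *If $S$ preserves $(\Phi,Z^\top x)$, then $h(Y;J,x)$ is within a factor $e^{3\xi}$ of $h(Z;J,x)$.*

*Proof* Let $\mathcal D$ and $\mathcal D'$ be the dual objectives of $(w,Z)$ and $(w,Y)$. Write $\Phi^\top\alpha=\Phi^\top\alpha^\star+\Phi^\top(\alpha-\alpha^\star)$. Then (7) gives
$$\frac{\|S^\top\Phi^\top\alpha\|^2}{1-\xi}\ge\|\Phi^\top\alpha\|^2-\frac{\xi}{1-\xi}\|\alpha-\alpha^\star\|^2 .$$
Since $\xi/(1-\xi)\le1/\beta$, it follows from (3) and (4) that for every $\alpha$,
$$\mathcal D'(\alpha)\le\mathcal D(\alpha)+\beta^{-1}\|\alpha-\alpha^\star\|^2\le\mathcal P(w,Z;J).$$
The maximum of $\mathcal D'$ is $\mathcal P(w,Y;J)$, which proves (i).

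For (ii), let $p=Z^\top x+\Phi^\top\alpha$. By (7), the quantity $(1-\xi)^{-1}\|S^\top p\|^2+\|\alpha\|^2$ lies between $\frac{1-2\xi}{1-\xi}$ and $\frac{1+\xi}{1-\xi}$ times $\|p\|^2+\|\alpha\|^2$. Both factors are in $[e^{-3\xi},e^{3\xi}]$. Now minimize over $\alpha$ and use (5). □

## 4 Deriving and analyzing the algorithm

A small frame serves only until the effective dimension of its examples grows too large. At that point we discard it and let a larger frame absorb those examples. This section arranges the process in a binary tree of height $L$, where $2^L\le2m$. Throughout, we set
$$\xi=\frac{\varepsilon}{12\beta(L+1)},\qquad\eta=\frac{\xi}{m},\qquad\delta_0=\frac{\delta}{36m^4}.$$
Note that $e^{6\xi(L+1)}\le1+\varepsilon\le2$. We write $N_J$ for $|J|$ plus the number of nonzero entries of the instances in $J$.

### 4.1 Updating a block of examples

A frame absorbs an interval by moving its center to the leader of that interval and shrinking in the directions already seen.

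**Lemma 4** *Let $(w,Y)$ be a frame with $k=\tilde O(m)$ columns, and let $J_1$ be an interval of past trials. In time $\tilde O(N_{J_1}+(n+k)k^{\omega-1})$ one can compute a frame $(w',Y')=\mathrm{Refit}(w,Y,J_1)$ with $k$ columns such that, with probability at least $1-\delta_0$, the following holds. For every interval $J_2$ that immediately follows $J_1$ and every $x$,*
$$\mathcal P(w,Y;J_1)+\mathcal P(w',Y';J_2)\le(1+2\eta)\,\mathcal P(w,Y;J_1\cup J_2),$$
*and $h(Y';J_2,x)$ is within a factor $e^{3\xi}$ of $h(Y;J_1\cup J_2,x)$.*

The procedure is preconditioned gradient descent. It is described and analyzed in Appendix 2. The complete algorithm is given in Fig. 1.

> **Learn**$(w,Z,l)$
>
> 1. Draw a fresh $(2^{l+4},\xi/2,\delta_0)$-embedding $S$ and set $Y=(1-\xi)^{-1/2}ZS$.
> 2. If $l=0$, run the base learner in the frame $(w,Y)$ on the incoming trials. Return as soon as the sum of $\tau(\hat h_t)$ over these trials reaches $1$.
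> 3. If $l\ge1$:
>    - call **Learn**$(w,Y,l-1)$, and let $J_1$ be the trials it handles;
>    - set $(w',Y')=\mathrm{Refit}(w,Y,J_1)$;
>    - call **Learn**$(w',Y',l-1)$ and return.
>
> The root call is **Learn**$(0,\lambda^{-1/2}I,L)$. Execution halts when the trials run out.

**Fig. 1** Online learning in nested random subspaces

We refer to the calls with $l=0$ as leaves. From now on, $\hat h_t$ is the uncertainty computed by the leaf that handles trial $t$.

### 4.2 Regret and running time

The length of a call depends on its own embedding, so we define failure in a way that covers all possible lengths. Consider a call Learn$(w,Z,l)$ that starts at trial $a$. For each $t\in[a,m]$ form two pairs from the frame $(w,Z)$:

- the feature matrix of $[a,t)$, with the vector $Z^\top x_t$;
- the feature matrix $\Phi$ of $[a,t]$, with the vector $\Phi^\top\alpha^\star$ given by the dual optimum on $[a,t]$.

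The call *fails* if $S$ does not preserve one of these pairs whose matrix has effective dimension at most $2^{l+3}-1$, or if its refit violates Lemma 4.

Given the randomness used before the call, all these pairs are fixed. This is where we use that the sequence is chosen in advance. By Lemmas 2 and 4, a call fails with conditional probability at most $(2m(m+1)^2+1)\delta_0\le9m^3\delta_0$. There are fewer than $4m$ calls, so with probability at least $1-\delta$ none fails.

**Lemma 5** *Suppose that no call fails. Let a call* Learn$(w,Z,l)$ *start at trial $a$ and handle the interval $J$. Then:*

(i) *for each $t\in J$, $\hat h_t$ is within a factor $e^{6\xi(l+1)}$ of $h(Z;[a,t),x_t)$;*

(ii) $\sum_{t\in J}\ell_t(\hat y_t)\le(1+2\eta)^l\,\mathcal P(w,Z;J)+B\sum_{t\in J}\tau(\hat h_t)$.

*Proof* We use induction on $l$. We first prove both statements with $Y$ in place of $Z$, and with the factor $e^{6\xi l+3\xi}$ in (i). For $l=0$ they follow from the definition of $\hat h_t$ and Lemma 1.

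For $l\ge1$, let $J_1$ and $J_2$ be the intervals of the two subcalls, where $J_2$ may be empty. On $J_1$, statement (i) is the induction hypothesis. On $J_2$, the hypothesis compares $\hat h_t$ with the uncertainty of $Y'$, and passing from $Y'$ to $Y$ by Lemma 4 costs a factor $e^{3\xi}$. For (ii), add the bounds of the two subcalls and apply the first inequality of Lemma 4.

It remains to pass from $Y$ to $Z$. The call has at most $2^l$ leaves. In each leaf the sum of $\tau(\hat h_t)$ is less than $2$, because $\tau<1$. Hence
$$\sum_{t\in J}\tau(\hat h_t)\le2^{l+1}. \tag{8}$$
We prove (i) by a second induction, on $t$. Suppose it holds for all earlier trials $s$ of $J$. Then $\tau(h(Z;[a,s),x_s))\le2\tau(\hat h_s)$ for these trials. By (6) and (8), the feature matrices of $(w,Z)$ on $[a,t)$ and on $[a,t]$ both have effective dimension at most $2^{l+2}+1\le2^{l+3}-1$. So $S$ preserves both pairs formed for $t$.

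Lemma 3(ii) now gives (i) for trial $t$. When $t$ is the last trial of $J$, Lemma 3(i) gives $\mathcal P(w,Y;J)\le\mathcal P(w,Z;J)$, which proves (ii). □

**Lemma 6** *A root call that handles the interval $J$ takes time $\tilde O(N_J+2^{L\omega})$.*

*Proof* Let $Y_0$ be the matrix $Y$ of the root. It has $\tilde O(2^L)$ columns and $\tilde O(1)$ nonzero entries per row. We generate a row only when the corresponding coordinate first appears in an instance.

Every later frame has the form $(Y_0w,Y_0Z)$. We store it as $(w,Z)$ and replace each $x_t$ by $Y_0^\top x_t$. This leaves all predictions unchanged. It reduces the dimension to $\tilde O(2^L)$ and multiplies the number of nonzero entries by at most $\tilde O(1)$.

A leaf frame has $\tilde O(1)$ columns, so all the base learners together take time $\tilde O(N_J)$. A call of height $l$ spends $\tilde O(2^L2^l)$ on step 1 and $\tilde O(N_{J_1}+2^L2^{l(\omega-1)})$ on its refit. There are at most $2^{L-l}$ such calls, and their intervals are disjoint. Their total cost is therefore $\tilde O(N_J+2^{2L}2^{l(\omega-2)})$. Sum over $l\le L$. □

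We can now state the main result.

**Theorem 1** *Let the losses satisfy (1), and let $\lambda>0$ and $G\ge\max\{1,\Gamma(\lambda)\}$ be given. Run the algorithm of Fig. 1 with the least $L$ such that $2^L>\min\{2G,m\}$. Its running time is $\tilde O(N+G^\omega)$. With probability at least $1-\delta$ it handles all $m$ trials, and for all $u\in\mathbb R^n$,*
$$\mathrm{Reg}(u)\le\lambda\|u\|^2+(1+\varepsilon)B\,\Gamma(\lambda)+\varepsilon .$$

*Proof* Since $2^L\le4G$, the time bound follows from Lemma 6. Suppose that no call fails, and let the root handle $J$.

The primal value of the root frame is at most $\sum_t\ell_t(0)\le\beta m$. Also $(1+2\eta)^L-1\le4\eta L\le\varepsilon/(\beta m)$. So Lemma 5(ii) gives, for every $u$,
$$\sum_{t\in J}\big(\ell_t(\hat y_t)-\ell_t(\langle u,x_t\rangle)\big)\le\lambda\|u\|^2+B\sum_{t\in J}\tau(\hat h_t)+\varepsilon. \tag{9}$$
Lemma 5(i) and (6) give
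$$\sum_{t\in J}\tau(\hat h_t)\le(1+\varepsilon)\Gamma(\lambda). \tag{10}$$
If the root returned, all its $2^L$ leaves would have returned. This would imply both $2^L\le m$ and $2^L\le\sum_{t\in J}\tau(\hat h_t)\le2G$, contrary to the choice of $L$. Hence $J$ contains all the trials, and the theorem follows from (9) and (10). □

*Example 1* (Squared loss) If $\|x_t\|\le1$ for all $t$, then $\Gamma(\lambda)\le n\log(1+m/(\lambda n))$. The regret is at most
$$\lambda\|u\|^2+(1+\varepsilon)\,n\log\big(1+m/(\lambda n)\big)+\varepsilon .$$
The running time is $\tilde O(N+n^\omega)$ whenever $1/\lambda$ is polynomially bounded in $m$. No algorithm can improve the leading term $n\log m$ of the regret (Vovk 2001).

### 4.3 Adapting to the spectrum

The algorithm detects when its tree is too small. It can therefore choose both $L$ and $\lambda$ by doubling.

**Theorem 2** *Let the losses satisfy (1), and let $U>0$ be given. There is an algorithm that, with probability at least $1-\delta$, runs in time $\tilde O(N+R_U^\omega)$ and satisfies $\mathrm{Reg}(u)\le8B(4R_U+1)$ for all $u$ with $\|u\|\le U$.*

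*Proof* For $L=0,1,2,\dots$, run a new root call of height $L$ on the remaining trials, with $\lambda_L=2^L/U^2$ and $\varepsilon=1$. A root call can return only if $2^L\le m$. So every phase has $2^L\le2m$, and there are at most $\log_2m+2$ phases. Divide $\delta$ equally among them and suppose that no call fails. Then (8), (9) and (10) hold in each phase.

By (8) and (9), the regret of phase $L$ is at most $2^L+B2^{L+1}+1\le4B\,2^L$.

If phase $L$ returns, then $2^L\le2\Gamma(\lambda_L)$ by (10). For $\lambda\le\lambda_L$ this gives $\Gamma(\lambda)\ge2^{L-1}$, while for $\lambda\ge\lambda_L$ we have $\lambda U^2\ge2^L$. Thus $2^L\le2R_U$, and the last phase has $2^L\le\max\{1,4R_U\}$. Summing the regrets, and the times given by Lemma 6, completes the proof. □

The term $R_U^\omega$ might seem to require a long sequence before it is amortized. For bounded data it does not, because $R_U$ is small when the sequence is short.

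**Corollary 1** *Suppose that $\|x_t\|\le1$ for all $t$. For every $m$ and $n$, with probability at least $1-\delta$, the algorithm of Theorem 2 with $U=1$ has regret $O(B\min\{\sqrt m,\ n\log(1+m)\})$ against the unit ball and runs in time*
$$\tilde O\big(N+m\min\{n,\sqrt m\}^{\omega-2}\big).$$
*In particular its amortized time per trial is $\tilde O(n)$, even with $\omega=3$.*

*Proof* We have $\Gamma(\lambda)\le m/\lambda$ and $\Gamma(1)\le n\log(1+m)$. So $R_1\le2\sqrt m$ and $R_1\le1+n\log(1+m)$. Finally, $R_1^\omega\le4mR_1^{\omega-2}$. □

*Example 2* (Decaying spectrum) Suppose that the $j$th eigenvalue of $\sum_tx_tx_t^\top$ is at most $mj^{-a}$, for a constant $a>1$. Then
$$\Gamma(\lambda)\le\int_0^\infty\log(1+mz^{-a}/\lambda)\,dz=O\big((m/\lambda)^{1/a}\big),$$
so $R_1=O(m^{1/(1+a)})$. If $a\ge\omega-1$, this regret is attained in time $\tilde O(N)$, in any dimension and without knowledge of $a$.

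*Example 3* (Logistic loss) For a label $\sigma_t\in\{-1,+1\}$ let $\psi_t(s)=\log(1+e^{-\sigma_ts})+\frac1{12}(|s|-1)_+^2$. Its curvature lies between $1/6$ and $5/12$, and its minimizer is in $[-3,3]$. Hence $\ell_t(z)=\frac43(\psi_t(3z)-\min\psi_t)$ satisfies (1) with $\beta=5/2$. The function $\psi_t$ dominates the logistic loss and equals it on $[-1,1]$. So the scores $3\hat y_t$ satisfy Corollary 1 for the logistic loss.

## 5 Analysis of deterministic algorithms

One may ask whether a clever deterministic choice of the dual variables to update would do as well. We rule this out in a model that charges only for inner products.

An *inner-product learner* sees the targets for free, but sees the instances only through queries. A query on trial $t$ returns
$$\Big\langle v+\sum_{i\le t}\alpha_ix_i,\ v'+\sum_{i\le t}\alpha_i'x_i\Big\rangle,$$
where the learner chooses $v,v'\in\mathbb R^n$ and the coefficients. Its other computation is unlimited. With the Euclidean complexity function, each single-variable update of Shalev-Shwartz and Singer (2007, Sect. 5.2) costs two queries.

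Our algorithm is an inner-product learner. The base learners make $\tilde O(1)$ queries per trial, and a refit of height $l$ makes $\tilde O(|J_1|+4^l)$ queries (see Appendix 2). The algorithm of Theorem 2 therefore makes $\tilde O(m+R_U^2)$ queries with high probability. In the setting of Corollary 1 this is $\tilde O(1)$ per trial.

**Theorem 3** *Let $k$ be an integer with $1\le k\le\sqrt m$, and let $n\ge35m$. For every deterministic inner-product learner that makes at most $km$ queries, there are unit instances, targets in $\{-1,+1\}$ and a unit vector $u$ such that, for the squared loss,*
$$\mathrm{Reg}(u)\ge\sqrt m-1\qquad\text{and}\qquad R_1\le21(km)^{1/3}\log(1+m).$$

*Proof* Let $b=\lceil(m/k^2)^{1/3}\rceil$, so that $kb\le2(km)^{1/3}$. Fix a subspace $H$ of dimension $9kb$. Divide the trials into $\lfloor m/b\rfloor$ blocks of length $b$. On any trials left over at the end, use a fixed unit vector of $H$. Always set $y_t=-1$ if $\hat y_t\ge0$ and $y_t=1$ otherwise. The total loss of the learner is then at least $m$.

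We choose the instances one block at a time. Each vector in a query is the sum of an already determined vector $p$ and a combination of the instances of the current block. We answer as though these instances were orthonormal and orthogonal to every such $p$. Let $Q$ be the span of the vectors $p$ from the queries answered so far in the block. There are two cases.

If the learner asks more than $4kb$ queries in the block, call the block *expensive*. Before answering query number $4kb+1$, fix all its instances as orthonormal vectors in $H\cap Q^\perp$, and answer truthfully for the rest of the block. This is possible because $\dim Q\le8kb$.

Otherwise call the block *cheap*. At its end, choose a unit vector $v$ orthogonal to $H$, to $Q$, and to the vectors $v$ of earlier cheap blocks. One exists because $n\ge17kb+m$. Choose also a subspace $W\subseteq H\cap Q^\perp$ of dimension $b-1$. The space $W\oplus\mathbb Rv$ has an orthonormal basis $(g_t)$, indexed by the trials of the block, with $\langle g_t,v\rangle=b^{-1/2}$ for all $t$. Set $x_t=y_tg_t$.

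In both cases all the answers given are correct for the final sequence. So there are at most $m/(4b)$ expensive blocks. Since $\lfloor m/b\rfloor\ge m/(2b)$, the number $C$ of cheap blocks satisfies $m/4\le Cb\le m$.

Let $u$ be the sum of the vectors $v$, divided by $\sqrt C$. Then $y_t\langle u,x_t\rangle$ equals $(Cb)^{-1/2}$ in cheap blocks and $0$ elsewhere. The loss of $u$ is $m-2\sqrt{Cb}+1\le m-\sqrt m+1$, which proves the first inequality.

The matrix $\sum_tx_tx_t^\top$ is the sum of a matrix supported on $H$, of trace at most $m$, and a projection of rank $C$ orthogonal to $H$. Taking $\lambda=\sqrt{m/b}\ge1$ in (2) gives
$$R_1\le\lambda+C/\lambda+9kb\log(1+m)\le(km)^{1/3}\big(2+18\log(1+m)\big).$$
This implies the second inequality. □

A deterministic learner with regret $O(R_1+1)$ must therefore make $\Omega(\sqrt m/\log^3m)$ queries per trial. With polylogarithmically many, it suffers regret $\sqrt m-1$ on a sequence where our algorithm has regret $\tilde O(m^{1/3})$.

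## 6 On the connection to previous work

Measuring progress by the value of a regularized problem, and reasoning about that value through its dual, follows Shalev-Shwartz and Singer (2007). Our refit corresponds to their update of a block of dual variables. The difference is that our learner moves between many regularized problems, and duality serves to compare their values.

Lemma 1 combines the analysis of Vovk (2001) and Azoury and Warmuth (2001) with quadratic lower bounds as in Hazan et al. (2007). Recent work has removed the expensive projections of the Online Newton Step (Mhammedi and Gatmiry 2023; arXiv:2612.36679). These algorithms handle general exp-concave functions, a wider class than ours, but still spend time $n^2$ per trial.

Sketching has been used before to speed up second-order learners. Luo et al. (2016) keep a rank-$k$ approximation of the covariance. Their time per trial grows with $k$, and their regret depends on the part of the spectrum that is discarded. The kernel methods of Calandriello et al. (2017) and Jézéquel et al. (2019) spend time at least quadratic in the effective dimension on each trial. In Theorem 1 the effective dimension enters only through an additive term.

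The running time $\tilde O(N+n^\omega)$ for offline least squares comes from Clarkson and Woodruff (2013) and Nelson and Nguyên (2013). When rows arrive one at a time, Jiang et al. (2023) maintain a solution of constant relative accuracy in nearly linear amortized time. They also show that high accuracy requires time $n^{2-o(1)}$ per row under the online matrix-vector conjecture. Constant relative accuracy does not give logarithmic regret, and their lower bound does not apply to us, since we never maintain the solution.

Several of our tools are borrowed. The proof of Lemma 2 uses the argument of Cohen et al. (2016), and the solver in Lemma 4 follows Rokhlin and Tygert (2008). Regression in a random subspace was studied by Maillard and Munos (2009), and through its dual by Zhang et al. (2013). Jacot et al. (2020) observed that random features act on average like added regularization. The widening of a random frame resembles covariance inflation in ensemble filters (Anderson and Anderson 1999), and the tree resembles the logarithmic method of Bentley and Saxe (1980). The new steps are the one-sided comparison of Lemma 3(i), which lets compressions be nested without accumulating loss, and the recursion built on it.

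## 7 Discussion

We have shown that the regret bound of online ridge regression can be obtained for about the price of solving the offline problem once. Polylogarithmically many visits to each example suffice, provided that the learner is randomized.

The results have limits. The sequence may not react to the predictions of the learner, and we do not know whether the same running time is possible when it does. The time bounds are amortized, assume exact arithmetic, and hide large logarithmic factors. The algorithm also stores past examples. Finally, condition (1) excludes the hinge loss, and it covers the logistic loss only with a constant that grows exponentially with the range of the scores. A natural next step is to obtain the mistake bound of the second-order Perceptron (Cesa-Bianchi et al. 2005) at the same cost. The obstacle is that the set of erroneous trials depends on the random bits of the learner.

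## Appendix 1 Derivation of the dual problem

Write $b_t=\langle w,x_t\rangle$. Let $c^\star$ attain $\mathcal P(w,Z;J)$, and put $z_t=\langle c^\star,\phi_t\rangle$ and $\alpha_t^\star=-\ell_t'(b_t+z_t)/2$. Optimality of $c^\star$ gives $c^\star=\Phi^\top\alpha^\star$. The minimum that defines $f_t(\alpha_t^\star)$ is attained at $z_t$. Hence
$$\mathcal D(\alpha^\star)=\sum_t\ell_t(b_t+z_t)+2\|c^\star\|^2-\|c^\star\|^2=\mathcal P(w,Z;J).$$
For any $\alpha$, let $\Delta=\alpha-\alpha^\star$. Substitute $z=z_t-\Delta_t/\beta$ in the definition of $f_t$ and use the upper bound in (1). This gives
$$f_t(\alpha_t)\le\ell_t(b_t+z_t)+2\alpha_tz_t-\Delta_t^2/\beta .$$
Summing over $t$ and using $2\langle c^\star,\Phi^\top\alpha\rangle-\|\Phi^\top\alpha\|^2\le\|c^\star\|^2$ yields (4). In particular, $\alpha^\star$ maximizes $\mathcal D$.

## Appendix 2 Technical proofs

*Proof of Lemma 2* Consider the subspace $E$ of all pairs $(\gamma q+\Phi^\top\alpha,\ \alpha)$ with $\gamma\in\mathbb R$. The pairs with $\gamma=0$ have as an orthonormal basis the columns of
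$$\begin{pmatrix}\Phi^\top\\ I\end{pmatrix}(I+\Phi\Phi^\top)^{-1/2}.$$
The upper block of this matrix has squared Frobenius norm $d(\Phi)$. Adding at most one unit vector gives an orthonormal basis of $E$. Its upper block $V$ has at most $m+1$ columns, operator norm $\|V\|\le1$, and $\|V\|_F^2\le D$. After rotating the basis we may assume that the columns of $V$ are orthogonal and have nonincreasing norms.

Split the columns into consecutive groups $V_1,V_2,\dots$ of size $D$, the last possibly smaller. Then $\|V_{i+1}\|^2\le\|V_i\|_F^2/D$, so $\sum_i\|V_i\|^2\le2$.

With probability at least $1-(m+1)^2\delta_0$, the conclusion of Fact 1 holds with accuracy $\xi/2$ on the span of every two groups. On each such span, the symmetric bilinear form of $SS^\top-I$ then has norm at most $\xi/2$.

Let $p=q+\Phi^\top\alpha$, and let $z=(z_1,z_2,\dots)$ be the coordinates of $(p,\alpha)$ in our basis, grouped in the same way. Then $p=\sum_iV_iz_i$ and $\|z\|^2=\|p\|^2+\|\alpha\|^2$. By the Cauchy–Schwarz inequality,
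$$|p^\top(SS^\top-I)p|\le\frac\xi2\Big(\sum_i\|V_i\|\,\|z_i\|\Big)^2\le\xi\|z\|^2 .\qquad\square$$

*Proof of Lemma 4* Let $X$ be the matrix whose rows are the instances in $J_1$. Put $\Phi=XY$, $A=I+\Phi^\top\Phi$ and $r_t=y_t-\langle w,x_t\rangle$. Neither $\Phi$ nor $A$ is formed explicitly. Let $P(c)$ be the objective that defines $\mathcal P_1=\mathcal P(w,Y;J_1)$, and let $c^\star$ be its minimizer. By (1), for all $c$ and $e$,
$$\|e\|_A^2\le P(c+e)-P(c)-\langle\nabla P(c),e\rangle\le\beta\|e\|_A^2. \tag{11}$$

*The procedure.* Draw a $(k+1,\xi,\delta_0)$-embedding $\Pi$, and set
$$\tilde A=(I+\Phi^\top\Pi\Pi^\top\Phi)/(1+\xi).$$
Let $c_0$ minimize $\|c\|^2+\|\Pi^\top(\Phi c-r)\|^2$. Starting from $c_0$, perform $\lceil2\beta\log(2\beta/\eta^2)\rceil$ steps
$$c\leftarrow c-\tfrac1{4\beta}\tilde A^{-1}\nabla P(c),$$
and call the result $\hat c$. Compute a square matrix $M$ with $MM^\top=\tilde A^{-1}$. Output $w'=w+Y\hat c$ and $Y'=YM$.

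*Accuracy.* With probability at least $1-\delta_0$, the conclusion of Fact 1 holds on the span of $r$ and the columns of $\Phi$. Assume that it does. Then
$$\tilde A\preceq A\preceq e^{3\xi}\tilde A\preceq2\tilde A .$$
Moreover, $P(c)$ lies between $\|c\|^2+\|\Phi c-r\|^2$ and $\beta$ times that quantity. Hence $P(c_0)\le\beta\frac{1+\xi}{1-\xi}\mathcal P_1\le2\beta\mathcal P_1$.

At a point $c$, let $\nu=\|\nabla P(c)\|^2_{\tilde A^{-1}}$. The lower bound in (11) gives $P(c)-\mathcal P_1\le\nu/4$. The upper bound shows that a step decreases $P$ by at least $\nu/(8\beta)$. Each step therefore multiplies $P(c)-\mathcal P_1$ by at most $1-1/(2\beta)$. Consequently
$$\|\hat c-c^\star\|_A^2\le P(\hat c)-\mathcal P_1\le\eta^2\mathcal P_1 .$$

*The two comparisons.* For any $c$, let $F(c)=\sum_{t\in J_2}\ell_t(\langle w+Yc,x_t\rangle)$. In the new frame, the predictor $w+Yc$ has complexity
$$\|c-\hat c\|_{\tilde A}^2\le\|c-\hat c\|_A^2\le(1+\eta)\|c-c^\star\|_A^2+(\eta+\eta^2)\mathcal P_1 .$$
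By (11), $\mathcal P_1+\|c-c^\star\|_A^2\le P(c)$. It follows that
$$\mathcal P_1+\mathcal P(w',Y';J_2)\le(1+2\eta)\big(P(c)+F(c)\big).$$
Minimizing over $c$ proves the first claim.

For the second, let $\phi=Y^\top x$ and $A_2=\sum_{t\in J_2}Y^\top x_tx_t^\top Y$. Then $h(Y';J_2,x)=\phi^\top(\tilde A+A_2)^{-1}\phi$ and $h(Y;J_1\cup J_2,x)=\phi^\top(A+A_2)^{-1}\phi$. These are within a factor $e^{3\xi}$ of each other.

*Cost.* The matrix $\Pi^\top X$ has $\tilde O(k)$ rows and is computed in time $\tilde O(N_{J_1}+nk)$. The products $(\Pi^\top X)Y$ and $YM$, and all the operations on matrices of order $\tilde O(k)$, take time $\tilde O((n+k)k^{\omega-1})$. Each of the $\tilde O(1)$ steps multiplies vectors by $Y$, $X$, $X^\top$, $Y^\top$ and $\tilde A^{-1}$, in time $O(N_{J_1}+nk+k^2)$.

In the model of Sect. 5, the matrix $\Pi^\top\Phi$ costs $\tilde O(k^2)$ queries, the vector $r$ costs $|J_1|$, and each step costs $|J_1|+k$. □
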